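\documentclass[12pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}
\usepackage{hyperref}
\usepackage{bm}

\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Nh}{\widehat{\mathcal{N}}}
\newcommand{\Mv}{\mathbf{M}_{\mathcal{V}}}

\begin{document}

\title{A Short Proof of the Gradient Bound for the Hybridizable Neural Time Integrator}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Training an autoregressive model requires control of its parameter gradients over many steps. The main theorem of Kinch et al.\ bounds these gradients, independently of the number of rollouts, for a transformer embedded in a mixed finite element time integrator. We derive the bound from one inequality for the largest sensitivity on a rollout domain. The proof needs no explicit inverse, matrix perturbation theory or inf--sup condition. It gives explicit constants and, for small steps, improves the mesh factor from $h^{-3/2}$ to $h^{-1}$. The original statement tacitly assumes that the implicit solves are uniformly nonsingular, and we show that it is false without this assumption. For small steps we prove nonsingularity along the way, and our result covers every mesh and derivative bound for which the original statement is true.
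\end{abstract}

\section{Introduction}

Gradients of a recurrent model pass through a long product of Jacobians, which can grow exponentially with the number of steps~\cite{pascanu}. One remedy is to build the model from a time integrator. For example, Rusch et al.~\cite{lem} obtain a gradient bound that depends on the elapsed time rather than the number of steps. Some dependence on the elapsed time must remain, since gradients diverge for recurrent networks with chaotic attractors~\cite{mikhaeil}; see~\cite{cukarska} for a related result on neural ODEs.

Kinch et al.~\cite{kinch} discretize $\ddot u=\mathcal N(u,\dot u;\theta)$, where $\mathcal N$ is a transformer, by mixed finite elements in time. They split $[0,T]$ into $N$ rollout domains of length $\Delta t$, each with $M$ cells of size $h$, and solve one implicit system per domain. Their primary result~\cite[Theorem~4]{kinch} assumes an inf--sup condition and bounded state derivatives of the transformer. It asserts that the final state $\bm y_N$ satisfies
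\begin{equation}\label{eq:target}
\left\|\frac{\partial \bm y_N}{\partial\theta}\right\|
\le C h^{-3/2}R_{\max}\left(e^{cT/M}-1\right),
\end{equation}
with $C$ and $c$ independent of $N$. Here $R_{\max}$ is the largest norm of the $\theta$-derivative of a local residual. Their argument, the only one we know of, has four stages. It inverts the linear part of the local Jacobian explicitly, estimates blocks of that inverse, transfers the estimates to the full Jacobian by perturbation, and expands the gradient as a sum of matrix products.

Classical numerical analysis suggests a shorter route. Implicit Runge--Kutta methods are analyzed by taking a maximum over the stages and absorbing the implicit term~\cite[Section~II.7]{hnw}. Perturbations are then carried from step to step by a discrete form of Gronwall's lemma~\cite{emmrich,spijker}, a lemma introduced to study derivatives with respect to a parameter~\cite{gronwall}. We borrow both ideas. The analogy between cells and Runge--Kutta stages is mentioned in~\cite[Remark~1]{kinch}, but is not used in the proof there.

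Here we observe that the scheme prescribes the increments of two finite sequences, once the two mortar variables are listed as its first and last position values. Summing these increments proves~\eqref{eq:target} for small steps, and large steps need only a count of the rollouts (Theorem~\ref{thm:main}). We also show that the nonsingularity assumed for large steps cannot be omitted (Theorem~\ref{thm:limits}). No result of~\cite{kinch} is used.

\section{Results}

Let $L$ bound the state derivative of the transformer, and put $K=\max\{1,\sqrt3L\}$. Formal statements are in Section~\ref{sec:methods}. The whole proof of~\eqref{eq:target} is Appendix~\ref{app:main}.

\subsection{The gradient bound}

If $K\Delta t\le\frac12$, the derivative bound alone implies that every local Jacobian is invertible and that \eqref{eq:target} holds with $C=1$ and $c=2KM$. For longer domains, \eqref{eq:target} holds whenever the local Jacobians have uniformly bounded inverses.

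\subsection{Range of validity}

The argument in~\cite{kinch} takes bounded inverses from a perturbation argument, but states no condition under which that argument applies. Read without any such condition, the theorem is false. We give a smooth nonlinearity with bounded derivatives, on the mesh $h=M=1$, whose gradient is at least $2^{-N}e^{N^2}$.

Our formulation loses nothing that can be saved. For each triple $(L,h,M)$ there are two possibilities. Either the inverses are bounded automatically, and we obtain~\eqref{eq:target} from the original hypotheses alone, or the gradient fails to exist for some nonlinearity satisfying those hypotheses.

\section{Discussion}

The proof is short because it estimates the solution of the linearized scheme directly and never computes the solution operator. All it uses about the mass matrix is that the entries are nonnegative and sum to $\Delta t$. One inequality then replaces Lemmas~6--8 of~\cite{kinch} and the product expansion, and it also justifies the implicit differentiation.

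This route avoids two difficulties in~\cite[Appendix~C.1]{kinch}. The explicit inverse given there has the entry $1+\frac23h$ for the derivative of the outgoing position with respect to the incoming velocity, whereas summing~\eqref{eq:u} below with $\Nh=0$ gives $\Delta t$. Also, the final estimate there absorbs the powers $C_{\mathbf J}^k$, $k<N$, of a constant that is not shown to be at most one.

The bound~\eqref{eq:target} is uniform in $N$ at a fixed horizon $T$. On a fixed mesh we have $T=NMh$, so it allows exponential growth in $N$. Theorem~\ref{thm:limits}(iii) shows that this growth occurs. It also shows that the denominator $M$ in the exponent does not slow the growth, because $c$ must increase with $M$ unless $C$ depends on $T$. We do not treat the energy identities of~\cite{kinch}, which play no part in the gradient bound.

\section{Methods}\label{sec:methods}

We recall the scheme of~\cite{kinch}, allowing states in $\R^d$ for any fixed $d$. We write $|\cdot|$ for the Euclidean norm on $\R^d$, and $\|\cdot\|$ for the Euclidean norm of a stacked vector and for the induced operator norm. Throughout, $\Delta t=Mh$ and $T=N\Delta t$.

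On domain $i\in\{1,\dots,N\}$ the unknowns are the cell positions $\hat u=(u_0,\dots,u_{M-1})$, the nodal velocities $\hat J=(J_0,\dots,J_M)$, and two mortars. We call the left mortar $u_{-1}$ and the right mortar $u_M$. With this labeling the scheme reads (see Appendix~\ref{app:form})
\begin{subequations}\label{eq:scheme}
\begin{align}
u_k-u_{k-1}&=(\Mv\hat J)_k, && 0\le k\le M,\label{eq:u}\\
J_{k+1}-J_k&=h\,\Nh_k(\hat u,\hat J;\theta), && 0\le k<M,\label{eq:J}\\
(J_0,u_{-1})&=\bm y_{i-1},
\end{align}
\end{subequations}
and its output is $\bm y_i=(J_M,u_M)$. The initial state $\bm y_0$ does not depend on $\theta$. The mass matrix $\Mv$ has nonnegative entries with total sum $\Delta t$. The nonlinearity $\Nh$ is any $C^1$ map, and may couple all the cells of a domain.

As in~\cite{kinch}, we differentiate along a given solution. On domain $i$, let $\mathbf J_i$ be the Jacobian of the square system~\eqref{eq:scheme} with respect to its unknowns, and set
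\[
\mathbf A_i=\partial_{(\hat u,\hat J)}\Nh,\qquad
\mathbf R_i=h\,\partial_\theta\Nh,\qquad
R_{\max}=\max_i\|\mathbf R_i\|.
\]
Up to sign and zero rows, $\mathbf R_i$ is the $\theta$-derivative of the residual, so $R_{\max}$ is the quantity used in~\cite{kinch}.

\begin{theorem}[Gradient bound independent of the number of rollouts]\label{thm:main}
Assume $\|\mathbf A_i\|\le L$ for all $i$, and let $K=\max\{1,\sqrt3L\}$.
\begin{enumerate}
\item[(a)] If $K\Delta t\le\frac12$, then every $\mathbf J_i$ is invertible and
\begin{equation}\label{eq:strong}
\left\|\frac{\partial\bm y_N}{\partial\theta}\right\|
\le\frac{\sqrt2\,R_{\max}}{Kh\sqrt M}\left(e^{2KT}-1\right)
\le h^{-3/2}R_{\max}\,\frac{e^{2KT}-1}{M}.
\end{equation}
In particular, \eqref{eq:target} holds with $C=1$ and $c=2KM$.
\item[(b)] If $K\Delta t>\frac12$ and $\|\mathbf J_i^{-1}\|\le B$ for all $i$, then \eqref{eq:target} holds with $C=1$ and $c=(2KB+1)M$.
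\end{enumerate}
\end{theorem}

\begin{remark}
The constants in (a) are independent of $N$, $h$ and $T$. They can instead be made independent of $N$, $h$ and $M$. Indeed, $(e^x-1)/M\le e^xx/M\le e^x(e^{x/M}-1)$ for $x\ge0$, so \eqref{eq:strong} also gives \eqref{eq:target} with $C=e^{2KT}$ and $c=2K$.
\end{remark}

The next theorem explains the form of Theorem~\ref{thm:main} and is not needed to prove it. The inf--sup hypothesis of~\cite{kinch} excludes none of its examples, since that hypothesis concerns only the finite element spaces and holds for them (Appendix~\ref{app:form}).

\begin{theorem}[Limits of the gradient bound]\label{thm:limits}\leavevmode
\begin{enumerate}
\item[(i)] Fix $L$, $h$ and $M$, and consider the nonlinearities whose state derivative has norm at most $L$. Either a single constant $B$ bounds $\|\mathbf J_i^{-1}\|$ for all of them along all solutions, or one of them has a solution along which $\partial\bm y_N/\partial\theta$ does not exist.
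\item[(ii)] Let $d=h=M=1$, $\bm y_0=(1,0)$ and $\Nh_0=\tanh(u_0)\tanh(J_1-1)+\theta$. At $\theta=0$ the solution is unique, every $\mathbf J_i$ is invertible and $R_{\max}=1$, but
\[
\|\partial\bm y_N/\partial\theta\|\ge2^{-N}e^{N^2}.
\]
Thus \eqref{eq:target} fails for all constants $C,c$ independent of $N$.
\item[(iii)] Let $d=1$, $h\le1$, $\bm y_0=0$ and $\Nh_k=\tanh(J_k)+\theta$. At $\theta=0$ we have $L=1$, $R_{\max}=h\sqrt M$ and
\[
\|\partial\bm y_N/\partial\theta\|\ge2^T-1.
\]
Thus, on a fixed mesh, \eqref{eq:target} can hold for all $N$ only if $c\ge M\log2$.
\end{enumerate}
\end{theorem}

\appendix

\section{Discrete model form}\label{app:form}

On the domain $[t_{i-1},t_i]$, the method of~\cite{kinch} seeks a piecewise constant $u$, a continuous piecewise linear $J$, and mortars $\lambda^-,\lambda^+$ such that
\[
(J,v)+(u,v')=\lambda^+v(t_i)-\lambda^-v(t_{i-1}),\qquad
(J',q)=(\mathcal N,q),\qquad
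\bigl(J(t_{i-1}),\lambda^-\bigr)=\bm y_{i-1}.
\]
The first two equations use the $L^2$ inner product and hold for all continuous piecewise linear $v$ and all piecewise constant $q$. The function $\mathcal N$ has cell values $\Nh_k$.

Put $u_{-1}=\lambda^-$ and $u_M=\lambda^+$. Taking $v$ to be the hat function $\phi_k$ at node $k$ gives~\eqref{eq:u}, with $(\Mv)_{kl}=(\phi_k,\phi_l)$. Taking $q$ to be the indicator of cell $k$ gives~\eqref{eq:J}. The hat functions are nonnegative and sum to one, so the entries of $\Mv$ are nonnegative and sum to $(1,1)=\Delta t$. The matrix form in~\cite[Appendix~B]{kinch} has the opposite sign on $\Nh$, which changes neither $L$ nor $R_{\max}$. The inf--sup condition holds because each $q$ is the derivative of the admissible function $v(t)=\int_{t_{i-1}}^tq$, and $\|v\|_{L^2}\le\Delta t\,\|q\|_{L^2}$.

\section{Proofs of theoretical results}

\subsection{The gradient bound}\label{app:main}

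\begin{proof}[Proof of Theorem~\ref{thm:main}]
On domain $i$, consider the linearization of~\eqref{eq:scheme}, with $w_k$ and $p_k$ the variations of $u_k$ and $J_k$:
\begin{equation}\label{eq:lin}
w_k-w_{k-1}=(\Mv\hat p)_k,\qquad
p_{k+1}-p_k=\bigl(h\mathbf A_i(\hat w,\hat p)+r\bigr)_k,\qquad
(p_0,w_{-1})=\bm z.
\end{equation}
This system has matrix $\mathbf J_i$ and right-hand side $(0,r,\bm z)$. If every $\mathbf J_i$ is invertible, the implicit function theorem makes the solution of~\eqref{eq:scheme} differentiable in $\theta$. Its derivative along a unit vector $\xi$ then solves~\eqref{eq:lin} with $r=\mathbf R_i\xi$ and $\bm z=\bm z_{i-1}$, where $\bm z_i=(\partial\bm y_i/\partial\theta)\xi$. Note that $\bm z_0=0$, $\bm z_i=(p_M,w_M)$ and $\|r\|\le R_{\max}$. It suffices to bound $\|\bm z_N\|$.

\emph{(a)} For any solution of~\eqref{eq:lin}, let $m$ be the largest of all the $|w_k|$ and $|p_k|$, mortars included. The entries of $\Mv$ are nonnegative and sum to $\Delta t$, so
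\[
\sum_{k=0}^{M}|w_k-w_{k-1}|\le\Delta t\,m.
\]
The vector $(\hat w,\hat p)$ has $2M+1\le3M$ entries, so the Cauchy--Schwarz inequality gives
\[
\sum_{k=0}^{M-1}|p_{k+1}-p_k|
\le\sqrt M\left(hL\sqrt{3M}\,m+\|r\|\right)
=\sqrt3L\,\Delta t\,m+\sqrt M\,\|r\|.
\]
Each term of a sequence differs from the first by at most the sum of the sizes of the increments. Hence
\begin{equation}\label{eq:key}
(1-K\Delta t)\,m\le\max\{|p_0|,|w_{-1}|\}+\sqrt M\,\|r\|.
\end{equation}
For $r=0$ and $\bm z=0$ this forces $m=0$, so $\mathbf J_i$ is invertible.

Now let $m_i$ be the value of $m$ for the derivative along $\xi$ on domain $i$. Put $m_0=0$ and $b=\sqrt MR_{\max}/(K\Delta t)$. Then \eqref{eq:key} gives
\[
(1-K\Delta t)(m_i+b)\le m_{i-1}+b.
\]
Since $(1-x)^{-1}\le e^{2x}$ on $[0,\frac12]$, we obtain $m_N+b\le e^{2KT}b$. Together with $\|\bm z_N\|\le\sqrt2\,m_N$, this is the first inequality in~\eqref{eq:strong}. The second holds because $\sqrt{2\Delta t}\le1\le K$.

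\emph{(b)} Here $N=T/\Delta t<2KT$. By~\eqref{eq:lin}, $\|\bm z_i\|\le B(\|\bm z_{i-1}\|+R_{\max})$, so $\|\bm z_i\|+R_{\max}$ grows by a factor of at most $1+B\le e^B$ per domain. Thus $\|\bm z_N\|\le R_{\max}(e^{2KBT}-1)$. Multiplying by $h^{3/2}\le e^h\le e^T$ gives $h^{3/2}\|\bm z_N\|\le R_{\max}(e^{(2KB+1)T}-1)$.
\end{proof}

\subsection{Limits of the bound}

\begin{proof}[Proof of Theorem~\ref{thm:limits}]
\emph{(i)} The matrix of~\eqref{eq:lin} is a continuous function $\mathbf J(\mathbf A)$ of $\mathbf A=\mathbf A_i$. If it is invertible throughout the compact ball $\|\mathbf A\|\le L$, its inverse is bounded there. This is the first alternative.

Otherwise, take $\mathbf A$ in the ball with $\mathbf J(\mathbf A)$ singular. The first and third groups of equations in~\eqref{eq:lin} can be solved with arbitrary right-hand sides, by choosing $\hat p$ and $w_{-1}$ and then summing. So if the range of $\mathbf J(\mathbf A)$ contained every vector $(0,r,0)$, it would be the whole space. Pick $r$ with $(0,r,0)$ outside the range, and take $\Nh=\mathbf A(\hat u,\hat J)+\theta r$ with $\theta\in\R$ and $\bm y_0=0$. At $\theta=0$ the scheme has the zero solution. For $\theta\ne0$ it has no solution on the first domain.

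\emph{(ii)} If $J_0=1$ and $\theta=0$, then \eqref{eq:J} gives $|J_1-1|\le|\tanh(J_1-1)|$, which forces $J_1=1$. Each row of $\Mv$ sums to $\frac12$, so by induction the unique solution has $u_0=i-\frac12$ on domain $i$ and $\bm y_i=(1,i)$. The second equation of~\eqref{eq:lin} becomes
\[
\bigl(1-\tanh(i-\tfrac12)\bigr)\,p_1=p_0+r.
\]
It determines $p_1$, and the first equation then determines $w_0$ and $w_1$. Hence $\mathbf J_i$ is invertible. Let $g_i$ be the velocity component of $\partial\bm y_i/\partial\theta$. Taking $r=1$ and using $(1-\tanh x)^{-1}=\frac12(e^{2x}+1)$, we find
\[
g_0=0,\qquad g_i=\tfrac12\left(e^{2i-1}+1\right)(g_{i-1}+1).
\]
Therefore $g_N\ge\prod_{i=1}^N\frac12e^{2i-1}=2^{-N}e^{N^2}$, while the right-hand side of~\eqref{eq:target} is $C(e^{cN}-1)$.

\emph{(iii)} The scheme is explicit, and its solution at $\theta=0$ is zero. Differentiating~\eqref{eq:J} gives $p_{k+1}+1=(1+h)(p_k+1)$. After all $T/h$ cells, the derivative of the velocity is $(1+h)^{T/h}-1$, which is at least $2^T-1$ for $h\le1$. Letting $N\to\infty$ in~\eqref{eq:target} gives $c/M\ge\log2$.
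\end{proof}

\end{document}
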